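\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oR}{\overline{R}}
\newcommand{\Vbl}{V^{\mathrm{blind}}}
\newcommand{\Vbar}{V^{\mathrm{bar}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Dividends Paid in Several Currencies for a L\'evy Insurance Risk Model: the Price of Ignoring the Exchange Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For a spectrally negative L\'evy surplus and one exponential L\'evy exchange rate, Eisenberg and Palmowski showed that a constant dividend barrier is optimal, given a positive effective discount rate and a complete monotonicity condition. The exchange rate therefore need not be observed. We determine how much of this survives for $n$ currencies, each satisfying these conditions. There is no penalty at ruin. We fix the initial capital and a surplus process with positive mean and completely monotone L\'evy density, and take the worst case over the currencies and their weights.

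The best barrier loses at most a factor $n$, and this is sharp even for independent currencies. For the best strategy that observes only the surplus, the factor depends on the type of dependence. It is bounded in $n$ if the currencies are independent of the surplus. It equals $n$ if the surplus has jumps and the currencies may jump with it. If only the Brownian parts are correlated, it is asymptotic to $4(\sigma^2/s^2)\log n/\log\log n$, where $\sigma^2>0$ is the Brownian variance and $s^2<\infty$ the total variance of the surplus.

\vspace{6pt}\noindent
{\it 2020 Mathematics Subject Classification:} Primary 60G51, 93E20; Secondary 91G05.
\end{abstract}

\section{Introduction}
An insurer whose shares are held in several countries has one dividend policy, but each group of shareholders values the payments in its own currency. The management may then ask whether dividend decisions can be based on the balance sheet alone, or whether they should follow the currency markets as well.

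For a single currency the answer is known. In de Finetti's problem \cite{finetti} for a spectrally negative L\'evy surplus, studied by Avram et al.\ \cite{APP}, Loeffen \cite{Loeffen1} proved that a constant barrier is optimal if the L\'evy density is completely monotone. Eisenberg and Kr\"uhner \cite{EK} introduced an exponential L\'evy exchange rate into the Brownian model. Eisenberg and Palmowski \cite{EP} treated a L\'evy surplus and allowed it to depend on the exchange rate in two ways, through correlated Brownian parts and through common jumps. Under complete monotonicity and without a penalty at ruin, they found that a constant barrier is again optimal \cite[Corollary 3.5]{EP}. Either kind of dependence can move the barrier, but neither makes it useful to observe the exchange rate.

The model of \cite{EP} is motivated by companies with shareholders in many countries, yet it contains one currency. Heterogeneous shareholders have been modelled by mixtures of deterministic discount factors, see Zhao et al.\ \cite{ZWW} and, recently, Cao et al.\ \cite{CGLL} and Chen et al.\ \cite{ChGLL}. Those papers look for equilibrium strategies. Dividend boundaries that depend on a second state variable were found by Bandini et al.\ \cite{BDFG} for a stochastic interest rate, and by De Angelis \cite{DeA} for an unknown drift with two possible values. To our knowledge, the loss caused by ignoring several exchange rates has not been quantified.

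\medskip
In this paper we take $n$ currencies, for each of which a barrier is optimal, and maximise a weighted sum of the $n$ returns. A strategy is called \emph{blind} if it uses the path of the surplus only. We fix the initial capital and a surplus with positive mean and completely monotone L\'evy density. The worst-case ratio of the optimal value to the best blind value is then as follows.
\begin{center}
\begin{tabular}{lll}
dependence on the surplus & further assumption & worst-case ratio\\ \hline\\[-9pt]
none & none & at most $1+e(1+\log(1/p))$\\[4pt]
Brownian parts only & $\sigma>0$, $s^2<\infty$ & $\displaystyle\Big(\frac{4\sigma^2}{s^2}+o(1)\Big)\frac{\log n}{\log\log n}$\\[9pt]
common jumps only & the surplus has jumps & exactly $n$
\end{tabular}
\end{center}
Here $p$ is the survival probability without dividends, $\sigma^2$ is the Brownian variance and $s^2$ the total variance of the surplus per unit time. For constant barriers the ratio is $n$ in all three cases. Thus the conclusion of \cite{EP} can fail by a factor arbitrarily close to two as soon as a second currency is added. Moreover, the two kinds of dependence, which play the same role for one currency, lead to very different losses for many.

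The proofs use the exponential change of measure of \cite{EP}, Loeffen's description of the scale functions \cite{Loeffen1,Loeffen2}, and the formula of Albrecher et al.\ \cite{ARZ} for loss-carry-forward taxes. Our lower bounds force a blind strategy to divide a fixed budget among widely separated scales. This idea is familiar from the competitive analysis of one-way trading, see El-Yaniv et al.\ \cite{EFKT}. In the Brownian case the surplus itself carries information about the currencies, and the rate $\log n/\log\log n$ comes from the time needed to test $n$ possible drifts with a Bonferroni correction.

\medskip
Section \ref{sec:model} describes the model and collects facts on scale functions. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:examples}. All proofs are in Section \ref{sec:proofs}.

\section{The Model}\label{sec:model}
The surplus $R$ is a spectrally negative L\'evy process with non-monotone paths, started at a fixed $x>0$. Its Laplace exponent is
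\[
\psi(\theta)=m\theta+\kappa(\theta),\qquad
\kappa(\theta):=\frac{\sigma^2}{2}\theta^2+\int_0^\infty\big(e^{-\theta z}-1+\theta z\big)\,\nu(\mathrm dz),
\]
where $m\in(0,\infty)$ and $\nu$ is the L\'evy measure of the claims. We put
\[
\oR_t:=\sup_{u\le t}R_u,\qquad \tau_a^+:=\inf\{t\ge0:R_t\ge a\},\qquad \tau:=\inf\{t\ge0:R_t<0\},
\]
as well as $p:=\Prob[\tau=\infty]\in(0,1)$ and $s^2:=\sigma^2+\int z^2\,\nu(\mathrm dz)\le\infty$.

A \emph{basket} of $n$ currencies consists of weights $w_1,\dots,w_n>0$ and processes $Y^1,\dots,Y^n$, started at zero, such that $(R,Y^1,\dots,Y^n)$ is a L\'evy process satisfying the two assumptions below. The factor $e^{-Y_t^i}$ combines conversion and discounting for the $i$th group of shareholders. The weight $w_i$ accounts for the importance of the group and for the initial exchange rate. We work on the canonical space with the right-continuous natural filtration $\{\mathcal F_t\}$, completed by the null sets of finite horizons.

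\subsubsection*{Assumption 1:}
For each $i$ we have $\E[e^{-Y_1^i}]=e^{-q_i}$ with $q_i>0$.

\medskip\noindent
This is the well-posedness condition of \cite{EP}. Let $\Prob_i$ have density $e^{q_it-Y^i_t}$ with respect to $\Prob$ on $\mathcal F_t$. Under $\Prob_i$ the surplus is again a spectrally negative L\'evy process in $\{\mathcal F_t\}$, with Gaussian coefficient $\sigma$. Its L\'evy measure $\nu_i$ is obtained by weighting each claim with $e^{-\Delta Y^i}$.

\subsubsection*{Assumption 2:}
The measures $\nu,\nu_1,\dots,\nu_n$ have completely monotone densities, possibly zero.

\medskip\noindent
A \emph{strategy} is an adapted, non-decreasing c\`adl\`ag process $L$ with $L_{0-}=0$ such that $\mathrm dL$ is carried by $\{t: R_u\ge L_u\text{ for all }u\le t\}$. So payments cannot make the surplus negative, and they stop at ruin. In particular, $L$ is constant after $\tau$ and
\begin{equation}\label{pathbound}
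L_t\le\oR_{t\wedge\tau}.
\end{equation}
Let $\ee_q$ denote an independent exponential time with rate $q$. The return of group $i$ is
\[
J_i(L):=\E\int_{[0,\infty)}e^{-Y^i_t}\md L_t=\E_i\int_{[0,\infty)}e^{-q_it}\md L_t=\E_i\big[L_{\ee_{q_i}}\big].
\]
We define
\[
V:=\sup_L\sum_{i=1}^nw_iJ_i(L),\qquad v_i:=\sup_LJ_i(L).
\]
A strategy is \emph{blind} if it is adapted to the filtration of $R$. It may depend on all parameters of the basket. For a blind $L$, the return $J_i(L)$ is determined by $q_i$ and the law of $R$ under $\Prob_i$. We will use three blind strategies repeatedly:
\begin{itemize}
\item the \emph{barrier} at $a\ge0$, with $L_t=(\oR_t-a)^+$ until ruin;
\item the \emph{liquidation} $K^a$ at $a\ge x$, which pays $a$ at time $\tau_a^+$ if $\tau_a^+<\tau$, and nothing else;
\item the \emph{tax} at rate $\gamma\in(0,1)$, with $L_t=\gamma(\oR_t-x)$ until ruin.
\end{itemize}
Note that $J_i(K^x)=x$. Restricting the supremum in $V$ to blind strategies or to barriers gives values $\Vbl$ and $\Vbar$, with $\Vbar\le\Vbl\le V$.

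A basket is \emph{independent} if $(Y^1,\dots,Y^n)$ is independent of $R$. It has \emph{continuous dependence} if no $Y^i$ jumps at the same time as $R$. It has \emph{jump dependence} if the Brownian part of each $Y^i$ is uncorrelated with that of $R$. With $R$ and $x$ fixed, let
\[
\Gamma_n^{\rm ind},\qquad\Gamma_n^{\rm cont},\qquad\Gamma_n^{\rm jump}
\]
be the suprema of $V/\Vbl$ over baskets of $n$ currencies of the respective type.

\subsection{Preliminaries}\label{sec:pre}
The following facts hold for any spectrally negative law with non-monotone paths and Laplace exponent $\psi$, whatever its mean. Let $\Phi(q)$ be the largest root of $\psi(\theta)=q$. The function $\Phi$ is strictly increasing and concave. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi(q)$. We write $W=W^{(0)}$. For $a\ge x$ and $q>0$ we have, by \cite[Chapter 8]{Kbook},
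\begin{gather}
\E\big[e^{-q\tau_a^+}\big]=e^{-\Phi(q)(a-x)},\qquad
\E\big[e^{-q\tau_a^+};\tau_a^+<\tau\big]=\frac{W^{(q)}(x)}{W^{(q)}(a)},\label{exit}\\
\Prob[\tau>\ee_q]\le\frac{q}{\Phi(q)}W^{(q)}(x),\qquad
\Prob[\tau=\infty]=\psi'(0+)W(x)\quad\text{if }\psi'(0+)>0,\label{surv}\\
W^{(q)}=\sum_{k\ge0}q^k\,W^{*(k+1)}.\label{series}
\end{gather}
In particular, $\oR_{\ee_q}-x$ is exponential with rate $\Phi(q)$.

Suppose now that the L\'evy density is completely monotone. We recall three facts from \cite[Proposition 1, Theorem 3 and its proof]{Loeffen1}. First, at discount rate $q>0$ the barrier at $a$ has return
\begin{equation}\label{barrier}
\frac{W^{(q)}(x)}{W^{(q)\prime}(a)}\quad\text{if }x\le a,\qquad\qquad
x-a+\frac{W^{(q)}(a)}{W^{(q)\prime}(a)}\quad\text{if }x>a.
\end{equation}
Secondly, some barrier is optimal among all strategies. This is verified by It\^o's formula and holds in every filtration in which $R$ is a L\'evy process. Thirdly,
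\[
\widehat W(y):=e^{-\Phi(q)y}W^{(q)}(y),
\]
which is the $0$-scale function of the Esscher law with exponent $\psi(\cdot+\Phi(q))-q$, is a Bernstein function. Hence it is smooth and concave on $(0,\infty)$. If $\psi'(0+)\ge0$, then letting $q\downarrow0$ shows that $W$ is a Bernstein function too. Finally, by \cite{Loeffen2}, for $q>0$,
\begin{equation}\label{cm}
W^{(q)}(y)=\frac{e^{\Phi(q)y}}{\psi'(\Phi(q))}-f(y),\quad y>0,\qquad\text{with $f$ completely monotone.}
\end{equation}

\section{Main Results}\label{sec:main}
Assumptions 1 and 2 are in force throughout. Applying Section \ref{sec:pre} under $\Prob_i$, we see that each $v_i$ is attained by a barrier. For $n=1$ this is the statement $V=\Vbar$ of \cite[Corollary 3.5]{EP}. The first theorem gives the exact loss of barriers for general $n$.

\begin{theorem}[Barriers]\label{thm:bar}
Every basket of $n$ currencies satisfies $V\le n\Vbar$. The supremum of $V/\Vbar$ over independent baskets of $n$ currencies equals $n$.
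\end{theorem}

For independent currencies, this loss can be reduced to a constant without observing the exchange rates. It is enough to take the better of immediate liquidation and one tax strategy.

\begin{theorem}[Independence]\label{thm:ind}
For every $n$ we have $\Gamma_n^{\rm ind}\le1+e\big(1+\log(1/p)\big)$.
\end{theorem}

With common jumps, blind strategies have no better guarantee than barriers.

\begin{theorem}[Jump dependence]\label{thm:jump}
If $\nu\ne0$, then $\Gamma_n^{\rm jump}=n$ for every $n$. The supremum is the same over those baskets with jump dependence for which $q_1=\dots=q_n$.
\end{theorem}

Correlation of the Brownian parts lies between these two cases.

\begin{theorem}[Continuous dependence]\label{thm:cont}
If $\sigma>0$ and $s^2<\infty$, then
\[
\lim_{n\to\infty}\frac{\log\log n}{\log n}\,\Gamma_n^{\rm cont}=\frac{4\sigma^2}{s^2}.
\]
\end{theorem}

The limit depends neither on the initial capital nor on the safety loading.

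\begin{remark}
In all three lower bounds, the baskets have the form $Y_t^i=X_t^i+\delta B_t^i+\delta^2t/2$. Here $X^i$ is adapted to $R$, the $B^i$ are independent Brownian motions, and the volatility $\delta>0$ can be prescribed arbitrarily. The strategy that achieves the gain looks at the exchange rates only once.
\end{remark}

\begin{remark}
The proofs also limit the possible compromises between the groups. For the basket $(X^i)$ without noise, every strategy is blind, and
\[
\min_i\frac{J_i(L)}{v_i}\le\frac{\sum_iw_iJ_i(L)}{\sum_iw_iv_i}.
\]
Hence the proof of Theorem \ref{thm:jump} gives, for $\nu\ne0$ and any $\eps>0$, a basket in which \emph{every} strategy leaves some group with at most the fraction $(1+\eps)/n$ of its own optimum. Choosing one of the $n$ optimal barriers by lot gives each group at least the fraction $1/n$.
\end{remark}

\section{Examples}\label{sec:examples}
\begin{example}
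Consider the surplus of \cite[Example 4.1]{EP}. It has premium rate $1.3$, $\sigma=1$, and claims of law $\mathrm{Exp}(2)$ arriving at rate $2$. Then $m=0.3$, $s^2=2$ and
\[
\psi(\theta)=\frac{\theta(\theta^2+4.6\,\theta+1.2)}{2(\theta+2)}.
\]
The adjustment coefficient is $2.3-\sqrt{4.09}>0.2776$. For $x=5$, Lundberg's inequality gives $p>3/4$. For this company we obtain
\[
\Gamma_n^{\rm ind}<4.6,\qquad\Gamma_n^{\rm cont}\sim\frac{2\log n}{\log\log n},\qquad\Gamma_n^{\rm jump}=n.
\]
\end{example}

\begin{example}\label{ex:pareto}
Let $\sigma>0$ and $\nu(\mathrm dz)=\lambda(1+z)^{-3}\md z$. The claims are Pareto distributed with finite mean and infinite variance. In this case $\Gamma_n^{\rm cont}=n$ for all $n$, so the moment condition in Theorem \ref{thm:cont} cannot be dropped. Furthermore, $\Gamma_n^{\rm ind}\to n$ as $m\downarrow0$ with $x$, $\sigma$, $\lambda$ and $n$ fixed. So the bound in Theorem \ref{thm:ind} cannot be replaced by a universal constant. Both claims are proved in Section \ref{sec:jump}.
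\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Three lemmas}
The first lemma shows that a manager who observes the exchange rates can serve all groups at once, provided that no payment is due before a high level is reached.

\begin{lemma}\label{lem:select}
Let $X^1,\dots,X^n$, with weights $w_i$, be a basket adapted to $R$. Let $\delta>0$ and $Y_t^i:=X_t^i+\delta B_t^i+\delta^2t/2$, where $B^1,\dots,B^n$ are standard Brownian motions, independent of each other and of $R$. The baskets $X$ and $Y$ have the same rates $q_i$ and the same laws of $R$ under $\Prob_i$. Let $h>x$, and let each $L^i$ be a barrier or a liquidation at a level $a_i\ge h$. Then the basket $Y$ satisfies
\[
V\ge\sum_{i=1}^nw_i(1-\rho_i)J_i(L^i),\qquad
\rho_i:=\frac{nh}{x}\exp\Big\{-\big(\Phi_i(q_i+\delta^2/4)-\Phi_i(q_i)\big)(h-x)\Big\},
\]
where $\Phi_i$ refers to $R$ under $\Prob_i$.
\end{lemma}
\begin{proof}
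The density of $\Prob_i$ is the product of $e^{q_it-X^i_t}$ and $e^{-\delta B_t^i-\delta^2t/2}$. This gives the first claim. It also shows that $R,B^1,\dots,B^n$ remain independent under $\Prob_i$, that $B^i$ has drift $-\delta$, and that the other $B^j$ have no drift.

The $B^j$ can be recovered from $R$ and $Y$. Let $L$ pay nothing before $\tau_h^+$ and then follow $L^I$, where $I$ is the index $j$ minimising $B^j_{\tau_h^+}$. Put $r:=\delta^2/4$. For $j\ne i$, the variable $B_t^i-B_t^j$ has law $N(-\delta t,2t)$ under $\Prob_i$. Hence $\Prob_i[I\ne i\,|\,R]\le ne^{-r\tau_h^+}$ on $\{\tau_h^+<\infty\}$. The strong Markov property at $\tau_h^+$ gives
\[
J_i(L)\ge\E_i\Big[\big(1-ne^{-r\tau_h^+}\big)\int e^{-q_it}\md L^i_t\Big]
=J_i(L^i)\bigg(1-n\,\frac{\E_i[e^{-(q_i+r)\tau_h^+};\tau_h^+<\tau]}{\E_i[e^{-q_i\tau_h^+};\tau_h^+<\tau]}\bigg).
\]
By \eqref{exit}, the numerator is at most $e^{-\Phi_i(q_i+r)(h-x)}$. The denominator equals $e^{-\Phi_i(q_i)(h-x)}\widehat W(x)/\widehat W(h)$, and $\widehat W(x)/\widehat W(h)\ge x/h$ by concavity.
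\end{proof}

Suppose that $R$ has the same law under all $\Prob_i$ and that all $q_i\le1$. By concavity, $\Phi(q_i+r)-\Phi(q_i)\ge\Phi(1+r)-\Phi(1)>0$. Therefore, given this law and $n$, $\delta$, $\eps$,
\begin{equation}\label{chooseh}
\text{$h$ can be chosen so that $\max_i\rho_i\le\eps$ for all $q_1,\dots,q_n\in(0,1]$.}
\end{equation}

The second lemma is the budget constraint for blind strategies.

\begin{lemma}\label{lem:budget}
Suppose that under a law $\Q$ the surplus has mean zero, a completely monotone L\'evy density and scale function $W$. Then every blind strategy satisfies
\[
\E_\Q\int_{[0,\infty)}W'(\oR_t)\md L_t\le W(x).
\]
\end{lemma}
\begin{proof}
Let $\varphi:=W(\cdot+\eps)\ge0$ with $\eps>0$. On $(-\eps,\infty)$ this function is smooth, increasing and concave, and it is annihilated by the generator of $R$. Put $U:=R-L$ and $T:=\inf\{t:U_t<0\}$, and let $L^c$ be the continuous part of $L$. By It\^o's formula,
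\[
\varphi(U_{t\wedge T})+\int_0^t\varphi'(U_u)\md L_u^c+\sum_{0\le u\le t}\big(\varphi(U_u+\Delta L_u)-\varphi(U_u)\big)
\]
is a local martingale starting from $\varphi(x)$. It is non-negative, so its mean is at most $\varphi(x)$. For $\mathrm dL$-almost every $u$ we have $0\le U_u\le U_u+\Delta L_u\le\oR_u$. By concavity, the last two terms therefore add up to at least $\int_{[0,t]}\varphi'(\oR_u)\md L_u$. Let $t\to\infty$ and then $\eps\downarrow0$.
\end{proof}

The third lemma compares a tax strategy with the optimum, at all discount rates simultaneously.

\begin{lemma}\label{lem:tax}
Let $p_0\in(0,1)$, and let $L$ be the tax at rate $\gamma:=1/(1+\log(1/p_0))$. If $\Prob_i[\tau=\infty]\ge p_0$, then $v_i\le x+(e/\gamma)J_i(L)$.
\end{lemma}
\begin{proof}
In this proof $\psi$, $\Phi=\Phi(q_i)$ and the scale functions refer to $\Prob_i$. We have
\[
\psi(\theta+\Phi)-q_i-\psi(\theta)=\sigma^2\Phi\theta+\int_0^\infty(1-e^{-\theta z})(1-e^{-\Phi z})\,\nu_i(\mathrm dz).
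\]
So $R$ is distributed as its Esscher transform minus an independent subordinator, and the survival probability under the Esscher law is at least $p_0$. Put $G(u):=\widehat W(x)/\widehat W(x+u)$. By \eqref{surv}, $G$ decreases to that survival probability, and hence $G\ge p_0$. By \eqref{pathbound} and \eqref{exit},
\[
v_i\le\E_i\big[\oR_{\ee_{q_i}\wedge\tau}\big]=x+\int_0^\infty e^{-\Phi u}G(u)\md u.
\]
By \cite[(3.2)]{ARZ}, see also \cite[Theorem 1.2 and Remark 1]{KZ}, the return of the tax is
\[
J_i(L)=\frac{\gamma}{1-\gamma}\int_x^\infty\Big(\frac{W^{(q_i)}(x)}{W^{(q_i)}(y)}\Big)^{\frac1{1-\gamma}}\md y
=\gamma\int_0^\infty e^{-\Phi u}\,G\big((1-\gamma)u\big)^{\frac1{1-\gamma}}\md u.
\]
It remains to note that $G((1-\gamma)u)^{1/(1-\gamma)}\ge p_0^{\gamma/(1-\gamma)}G(u)=G(u)/e$.
\end{proof}

\subsection{Barriers and independent currencies}
\subsubsection*{Proof of Theorem \ref{thm:bar}.}
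Each $v_i$ is attained by a barrier, so $V\le\sum_iw_iv_i\le n\Vbar$.

For sharpness we take $X_t^i=q_it$. Let $j_q(a)$ be the return of the barrier $a$ under $\Prob$ at rate $q$, and let $j_q^*:=\max_aj_q(a)$. We make three observations.
\begin{itemize}
\item For fixed $q$, we have $j_q(a)\to0$ as $a\to\infty$, by \eqref{barrier} and \eqref{cm}.
\item For fixed $A>0$, the return $j_q(a)$ is bounded over $q>0$ and $a\le A$. Indeed, such a barrier leads to ruin at the latest when $\oR-R$ first exceeds $A$. At that time $\oR-x$ is exponentially distributed with a positive rate.
\item As $q\downarrow0$, we have $j_q^*\to\infty$. Indeed, paying at rate $m/2$ avoids ruin with positive probability.
\end{itemize}
Fix $\eps\in(0,1)$, take $h$ from \eqref{chooseh} and put $A_0:=h$. Given $A_{i-1}$, choose $q_i\le1$ and then $A_i>A_{i-1}$ such that $j_{q_i}(a)\le\eps j^*_{q_i}$ for all $a\notin(A_{i-1},A_i)$. Let $w_i:=1/j_{q_i}^*$. The intervals $(A_{i-1},A_i)$ are disjoint, so $\Vbar\le1+n\eps$. The optimal barriers all exceed $h$, so Lemma \ref{lem:select} gives an independent basket with $V\ge n(1-\eps)$. Let $\eps\downarrow0$.\hfill$\square$

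\subsubsection*{Proof of Theorem \ref{thm:ind}.}
In an independent basket, $R$ has the same law under $\Prob_i$ as under $\Prob$. Lemma \ref{lem:tax} with $p_0=p$ gives one tax strategy $L$ such that
\[
v_i\le J_i(K^x)+e\big(1+\log(1/p)\big)J_i(L)\qquad\text{for all }i.
\]
Multiply by $w_i$ and sum over $i$.\hfill$\square$

\subsection{Jump dependence}\label{sec:jump}
We first find a law under which $n$ discount rates are almost completely incompatible. Then we show that common jumps can turn any surplus with $\nu\ne0$ into such a law.

\begin{lemma}\label{lem:scales}
Suppose that under $\Q$ the surplus has a completely monotone L\'evy density, and that its Laplace exponent is asymptotic to $\frac\lambda2\theta^2\log(1/\theta)$ as $\theta\downarrow0$, where $\lambda>0$. Let $n\ge1$, $\eps\in(0,1)$ and $h>x$. Then there are rates $1\ge q_1>\dots>q_n>0$, weights $w_i>0$ and levels $a_i\ge h$ such that the returns $I_i(L):=\E_\Q\int e^{-q_it}\md L_t$ satisfy
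\[
w_iI_i(K^{a_i})\ge1-\eps\quad\text{for all }i,\qquad\quad
\sum_{i=1}^nw_iI_i(L)\le1+\eps\quad\text{for all blind }L.
\]
\end{lemma}
\begin{proof}
The mean is zero, so $W$ is concave. Karamata's Tauberian theorem and the monotone density theorem \cite[Section 1.7]{BGT} give, as $y\to\infty$,
\[
W(y)\sim\frac{2y}{\lambda\log y},\qquad W'(y)\sim\frac{2}{\lambda\log y}.
\]
Also $\Phi(q)\sim2\sqrt{q/(\lambda\log(1/q))}$ as $q\downarrow0$. For small $q$ put
\[
a(q):=q^{-1/2},\qquad b(q):=q^{-1/2}\log^2(1/q),\qquad w(q):=W'(b(q))/W(x).
\]
We drop the argument $q$. By \eqref{series}, $W^{(q)}(a)\le W(a)/(1-qaW(a))$, and $qaW(a)=W(a)/a\to0$. By \eqref{exit}, the weighted return of $K^a$ at rate $q$ is therefore at least
\begin{equation}\label{sc1}
W'(b)\,\frac{a}{W(a)}\,\big(1-qaW(a)\big)\longrightarrow1\qquad(q\downarrow0).
\end{equation}
Next, by \eqref{pathbound}, every strategy satisfies
\begin{equation}\label{sc2}
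\E_\Q\int e^{-qt}\one_{[\oR_t>b]}\md L_t\le\E_\Q\big[\oR_{\ee_q};\oR_{\ee_q}>b\big]
=\Big(b+\frac1{\Phi(q)}\Big)e^{-\Phi(q)(b-x)}=:d(q).
\end{equation}
Since $\Phi(q)b$ is of order $\log^{3/2}(1/q)$, we have $d(q)\to0$. Also $w(q)\to0$.

Put $b_0:=x$, and write $a_i,b_i,w_i$ for the values at $q_i$. Choose $1\ge q_1>q_2>\dots>q_n$ successively, so small that $a_i\ge h$, $b_i>b_{i-1}$, the expression in \eqref{sc1} is at least $1-\eps$, and
\[
w_i\big(b_{i-1}+d(q_i)\big)\le\eps/n.
\]
The total paid while $\oR_t\le b_{i-1}$ is at most $b_{i-1}$. Together with \eqref{sc2}, this gives
\[
\sum_{i=1}^nw_iI_i(L)\le\eps+\frac1{W(x)}\,\E_\Q\int\sum_{i=1}^nW'(b_i)\one_{[b_{i-1}<\oR_t\le b_i]}\md L_t.
\]
The integrand is at most $W'(\oR_t)$, and Lemma \ref{lem:budget} completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:jump}.}
The upper bound follows from Theorem \ref{thm:bar}.

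\medskip\noindent\emph{Step 1: the change of measure.} Put
\[
\lambda:=2m+2\int_0^\infty z(1-e^{-z})\,\nu(\mathrm dz),\qquad
\tilde\nu(\mathrm dz):=e^{-z}\nu(\mathrm dz)+\lambda(1+z)^{-3}\md z.
\]
The measure $\tilde\nu$ has a completely monotone density, and $\int z\,(\tilde\nu-\nu)(\mathrm dz)=m$. Let $\Q$ be the law with mean zero, Gaussian coefficient $\sigma$ and L\'evy measure $\tilde\nu$. Denote its exponent by $\tilde\psi$ and the inverse by $\tilde\Phi$. As $\theta\downarrow0$,
\[
\tilde\psi''(\theta)=\sigma^2+\int_0^\infty z^2e^{-\theta z}\,\tilde\nu(\mathrm dz)\sim\lambda\log(1/\theta).
\]
Hence Lemma \ref{lem:scales} applies to $\Q$.

Let $\chi$ be a non-negative multiple of an exponential distribution. A non-zero completely monotone density is strictly positive, so $g:=\mathrm d(\tilde\nu+\chi)/\mathrm d\nu$ exists and is positive. It is the sum of $e^{-z}$ and a non-negative $\nu$-integrable function, and so $\int(\sqrt g-1)^2\md\nu<\infty$. Let $Z^\chi$ be the stochastic exponential of the integral of $g-1$ against the compensated claim measure. By \cite[Theorems 33.1 and 33.2]{Sato}, $Z^\chi$ is a positive martingale, and $\log Z^\chi$ is a L\'evy process without Brownian part, built from the jumps of $R$. Under the measure with density $Z^\chi$, the surplus has Gaussian coefficient $\sigma$, L\'evy measure $\tilde\nu+\chi$ and mean $m-\int z(g-1)\md\nu=-\int z\,\chi(\mathrm dz)$. Its exponent is therefore
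\begin{equation}\label{tilted}
\tilde\psi(\theta)-\int_0^\infty(1-e^{-\theta z})\,\chi(\mathrm dz).
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound.} Take $h$ from \eqref{chooseh} for the law $\Q$, and then $q_i,w_i,a_i$ from Lemma \ref{lem:scales}. Let $X_t^i:=q_it-\log Z_t^0$. The basket $Y$ of Lemma \ref{lem:select} has jump dependence, and $J_i=I_i$ on blind strategies. Hence
\begin{equation}\label{gap}
\Vbl\le1+\eps,\qquad V\ge n(1-\eps)^2.
\end{equation}
Letting $\eps\downarrow0$ gives $\Gamma_n^{\rm jump}=n$.

\medskip\noindent\emph{Step 3: equal discount rates.} We replace the differences between the rates by catastrophic claims. Keep the numbers $h,q_i,w_i,a_i$, and let $q:=q_n/2$. For $\eta>0$ put
\[
\chi_i(\mathrm dz):=(q_i-q)\eta e^{-\eta z}\md z,\qquad X_t^i:=qt-\log Z_t^{\chi_i}.
\]
This basket satisfies Assumption 2, and all its currencies have effective rate $q$. By \eqref{tilted}, under $\Prob_i$ we may write $R=\tilde R-S$. Here $\tilde R$ has law $\Q$, and $S$ is an independent compound Poisson process with L\'evy measure $\chi_i$. Let $\xi$ and $\zeta$ be the time and size of the first jump of $S$, and let $H:=\sup_{t\le\ee_q}\tilde R_t$.

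Regard a blind strategy as a non-anticipating functional of the path. Since $\ee_q\wedge\xi$ is exponential with rate $q_i$,
\[
J_i(L)=\E\big[L_{\ee_q}(R)\big],\qquad I_i(L)=\E\big[L_{\ee_q\wedge\xi}(\tilde R)\big].
\]
Both variables lie in $[0,H]$. They agree if $\xi>\ee_q$. They also agree almost surely if $\xi\le\ee_q$ and $\zeta>H$, because then $R_\xi<0$. Consequently,
\[
|J_i(L)-I_i(L)|\le\E[H;\zeta\le H]\le\eta\,\E[H^2]\qquad\text{for all blind }L.
\]
Moreover, as $\eta\downarrow0$, the exponent \eqref{tilted} tends to $\tilde\psi(\theta)-(q_i-q)$ for $\theta>0$. So $\Phi_i(q+u)\to\tilde\Phi(q_i+u)$ for $u\ge0$, and the errors $\rho_i$ of Lemma \ref{lem:select} converge to those of Step 2. Thus \eqref{gap} holds up to terms that vanish as $\eta\downarrow0$.\hfill$\square$

\subsubsection*{Proof of the claims in Example \ref{ex:pareto}.}
Here $\kappa(\theta)\sim\frac\lambda2\theta^2\log(1/\theta)$, so Lemma \ref{lem:scales} applies to the law $\Q$ with exponent $\kappa$. Let $\sigma B$ be the Brownian part of $R$, and put $X_t^i:=q_it+mB_t/\sigma+m^2t/(2\sigma^2)$. By Girsanov's theorem, $R$ has law $\Q$ under each $\Prob_i$. Step 2 above then gives $\Gamma_n^{\rm cont}=n$.

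Next keep $h,q_i,w_i,a_i$, which do not depend on $m$, and take $X_t^i:=q_it$. As $m\downarrow0$, the law of $R$ converges to $\Q$ in total variation on every finite horizon. Also $L_{\ee_{q_i}}\le\oR_{\ee_{q_i}}$, and the second moment of the right-hand side stays bounded. Hence $J_i(L)\to I_i(L)$ uniformly over blind $L$. The errors $\rho_i$ converge as well. So \eqref{gap} holds in the limit, and $\Gamma_n^{\rm ind}\to n$.\hfill$\square$

\subsection{Continuous dependence}
Assume that $\sigma>0$ and $s^2<\infty$. Write $R_t=x+\beta_t+M_t$, where $\beta_t=mt+\sigma B_t$ and $M$ is the compensated sum of the jumps. The processes $\beta$ and $M$ are independent, and both are adapted to $R$. Let $\Q_\mu$ be the law obtained by changing the drift of $\beta$ to $\mu$. Its exponent is $\psi_\mu(\theta)=\mu\theta+\kappa(\theta)$, and we use the notation $\E_\mu$, $\Phi_\mu$, $W_\mu^{(q)}$ and $W_\mu$ accordingly.

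In a basket with continuous dependence, $R$ has law $\Q_{\mu_i}$ under $\Prob_i$ for some real $\mu_i$. Conversely, any pairs $(\mu_i,q_i)$ with $q_i>0$ are realised by
\begin{equation}\label{girsanov}
X_t^i=q_it+\theta_iB_t+\theta_i^2t/2,\qquad\theta_i:=(m-\mu_i)/\sigma.
\end{equation}
Let $v(\mu,q)$ be the optimal return under $\Q_\mu$ at rate $q$. It is non-increasing in $q$. It is non-decreasing in $\mu$, because a strategy remains a strategy when a positive drift is added.

The function $W_0$ is concave, with $W_0(0)=0$, $W_0'(0+)=2/\sigma^2$ and $W_0'(\infty)=2/s^2$. Lemma \ref{lem:budget} therefore gives
\begin{equation}\label{budget0}
\E_0[L_\infty]\le\tfrac12s^2W_0(x)\qquad\text{for every blind }L.
\end{equation}
For $\mu\ge0$, Laplace transforms show that $W_0-W_\mu=\mu W_0'*W_\mu$, which lies between $0$ and $\mu W_0W_\mu$. With \eqref{series} we obtain, for $q\ge0$,
\begin{equation}\label{compare}
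\frac{W_0}{1+\mu W_0}\le W_\mu\le W_\mu^{(q)}\le W_0^{(q)}.
\end{equation}
In particular, $W_\mu^{(q)}\to W_0$ pointwise as $\mu,q\downarrow0$. Since $0\le\kappa''\le s^2$, the number $\Phi=\Phi_\mu(q)$ satisfies
\begin{equation}\label{phi}
\mu\Phi\le q\le\mu\Phi+\tfrac12s^2\Phi^2,\qquad\mu\le\psi_\mu'(\Phi)\le\mu+s^2\Phi.
\end{equation}
From now on, $C$ and $c$ denote positive constants which may change from line to line. They depend only on $x$, $\sigma$, $\nu$ and on the parameter $\eta$ fixed below.

\begin{lemma}\label{lem:value}
Let $\mu\ge0$, $q>0$ and $D:=\mu^2/q$.
\begin{itemize}
\item[(a)] We have $v(\mu,q)\le W_0^{(q)}(x)\,(D+\frac32s^2)$.
\item[(b)] If $a:=D^{1/4}q^{-1/2}\ge x$, then the return of the barrier at $a$ is at least
\[
\frac{D\,W_\mu(x)}{\exp(D^{-1/4})+s^2D^{-1/2}}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{barrier}, every barrier earns at most $W_\mu^{(q)}(x)/\inf W_\mu^{(q)\prime}$. By \eqref{cm}, the infimum is at least $\Phi/\psi_\mu'(\Phi)$. By \eqref{phi},
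\[
\frac{\psi_\mu'(\Phi)}{\Phi}\le\frac\mu q\cdot\frac q\Phi+s^2\le\frac\mu q\Big(\mu+\frac{s^2\Phi}2\Big)+s^2\le D+\frac32s^2.
\]
Now use \eqref{compare}.

(b) The function $f$ in \eqref{cm} is bounded, and its Laplace transform is
\[
\frac1{\psi_\mu'(\Phi)(\theta-\Phi)}-\frac1{\psi_\mu(\theta)-q}
\]
for $\theta>\Phi$. By analyticity this also holds for $0<\theta<\Phi$. Letting $\theta\downarrow0$, and using $\Phi\psi_\mu'(\Phi)-q=\int_0^\Phi\theta\kappa''(\theta)\md\theta$ and \eqref{phi}, we get
\[
\int_0^\infty f(y)\md y=\frac{\Phi\psi_\mu'(\Phi)-q}{q\Phi\psi_\mu'(\Phi)}\le\frac{s^2\Phi}{2q\mu}\le\frac{s^2}{2\mu^2}.
\]
By convexity, $f(y)\ge|f'(a)|(a-y)$ on $(0,a)$. Hence $|f'(a)|\le s^2/(\mu a)^2=s^2D^{-3/2}$. Moreover, $\Phi/\psi_\mu'(\Phi)\le1/D$ and $\Phi a\le qa/\mu=D^{-1/4}$. Thus
\[
W_\mu^{(q)\prime}(a)\le D^{-1}\big(\exp(D^{-1/4})+s^2D^{-1/2}\big),
\]
and the claim follows from \eqref{barrier}.
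\end{proof}

For small $\mu$, survival has probability of order $\mu$. The next lemma allows us to estimate errors on that scale.

\begin{lemma}\label{lem:moment}
Let $0<\mu\le1$.
\begin{itemize}
\item[(a)] For $t>0$ we have $\Q_\mu[\tau>t]\le C(\mu+t^{-1/2})$ and $\E_\mu[t\wedge\tau]\le C(\mu t+\sqrt t)$.
\item[(b)] For $t\ge\mu^{-2}$ and any event $A$ we have $\E_\mu[\oR_{t\wedge\tau};A]\le C\mu^2t\sqrt{\Q_\mu[A]/\mu}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first bound is trivial for $t<1$. For $t\ge1$ put $q:=1/t$. By \eqref{surv} and \eqref{compare},
\[
(1-e^{-1})\,\Q_\mu[\tau>t]\le\Q_\mu[\tau>\ee_q]\le\frac q\Phi\,W_0^{(1)}(x).
\]
Since $\kappa(\Phi)\le\min(q,s^2\Phi^2)$, we have $q/\Phi=\mu+\kappa(\Phi)/\Phi\le\mu+s\sqrt q$. The second bound follows by integration.

(b) Here $\E_\mu[t\wedge\tau]\le C\mu t$ and $1\le\mu t\le\mu^3t^2$. Doob's inequality for the martingale $R_u-x-\mu u$ gives
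\[
\E_\mu\big[\oR_{t\wedge\tau}^{\,2}\big]\le3\Big(x^2+(\mu^2t+4s^2)\,\E_\mu[t\wedge\tau]\Big)\le C\mu^3t^2.
\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

In the two remaining proofs we fix $\eta\in(0,1/4)$, write $\ell:=\log n$, and take $n$ large.

\subsubsection*{Proof of Theorem \ref{thm:cont}: the lower bound.}
Put
\[
N:=2\sigma^2(1-\eta)\ell,\qquad D:=2\sigma^2(1-2\eta)\frac{\ell}{\log\ell}.
\]
For a parameter $\mu_1\in(0,1]$, let
\[
\mu_i:=\mu_1n^{1-i},\qquad q_i:=\mu_i^2/D,\qquad w_i:=1,\qquad u_i:=\ell^{-6}\mu_i^{-2},\qquad t_i:=N\mu_i^{-2}.
\]
We use the basket obtained from \eqref{girsanov} and Lemma \ref{lem:select}. For large $n$, the time windows $(u_i,t_i]$ are disjoint. Let $L$ be blind. In Steps 1--3, all estimates are uniform in $L$, $i$ and $\mu_1$.

\medskip\noindent\emph{Step 1: payments after $t_i$.} For $t>t_i$ we have $L_t-L_{t_i}\le\oR_{t\wedge\tau}\one_{[\tau>t_i]}$. By Lemma \ref{lem:moment}, $\Q_{\mu_i}[\tau>t_i]\le C\mu_i$, and hence $\E_{\mu_i}[L_t-L_{t_i}]\le C\mu_i^2t$. Therefore
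\[
\E_{\mu_i}\int_{(t_i,\infty)}e^{-q_it}\md L_t\le C\mu_i^2\int_{t_i}^\infty q_it\,e^{-q_it}\md t=C(N+D)e^{-N/D}=o(1),
\]
since $N+D\le C\ell$ and $e^{-N/D}=\ell^{-(1-\eta)/(1-2\eta)}$.

\medskip\noindent\emph{Step 2: the likelihood ratio up to $t_i$.} Let $Z^i$ be the density process of $\Q_{\mu_i}$ with respect to $\Q_0$. Then
\[
\log Z_t^i=\frac{\mu_i}\sigma\tilde B_t+\frac{\mu_i^2t}{2\sigma^2},
\]
where $\tilde B_t:=(\beta_t-\mu_it)/\sigma$ is a $\Q_{\mu_i}$-Brownian motion. Consider the events
\[
F_1:=\Big\{\sup_{t\le u_i\wedge\tau}Z_t^i>1+\eta\Big\},\qquad
F_2:=\Big\{\tau>u_i,\ Z^i_{u_i}\le1+\eta,\ \sup_{u_i\le t\le t_i}Z_t^i>n^{1-\eta/2}\Big\}.
\]
The drift of $\log Z^i$ up to $u_i$ is $o(1)$. So on $F_1$ the process $\tilde B$ exceeds $c/\mu_i$ by time $u_i\wedge\tau$. Doob's inequality and Lemma \ref{lem:moment}(a) give
\[
\Q_{\mu_i}[F_1]\le C\mu_i^2\,\E_{\mu_i}[u_i\wedge\tau]\le C\mu_i\ell^{-3}.
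\]
The drift of $\log Z^i$ up to $t_i$ is $(1-\eta)\ell$. So on $F_2$ the process $\mu_i(\tilde B_t-\tilde B_{u_i})/\sigma$ exceeds $\eta\ell/3$ somewhere in $[u_i,t_i]$. This process is independent of $\{\tau>u_i\}$, and its variance at $t_i$ is at most $2\ell$. Hence
\[
\Q_{\mu_i}[F_2]\le\Q_{\mu_i}[\tau>u_i]\,n^{-\eta^2/36}\le C\mu_i\ell^3n^{-\eta^2/36}\le C\mu_i\ell^{-3}.
\]
By \eqref{pathbound} and Lemma \ref{lem:moment}(b),
\[
\E_{\mu_i}[L_{t_i};F_1\cup F_2]\le CN\ell^{-3/2}=o(1).
\]

\medskip\noindent\emph{Step 3: the blind value.} Outside $F_1\cup F_2$ we have
\[
Z_t^i\le k_i(t):=1+\eta+n^{1-\eta/2}\one_{(u_i,t_i]}(t)\qquad\text{for all }t\le t_i\wedge\tau.
\]
Steps 1 and 2 and a change of measure yield
\[
J_i(L)\le\E_{\mu_i}\int_{[0,t_i]}\one_{[Z_t^i\le k_i(t)]}\md L_t+o(1)\le\E_0\int k_i(t)\md L_t+o(1).
\]
The windows are disjoint, so $\sum_ik_i\le n(1+\eta)+n^{1-\eta/2}$. By \eqref{budget0},
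\[
\Vbl\le\big(1+\eta+o(1)\big)\,n\,\tfrac12s^2W_0(x).
\]

\medskip\noindent\emph{Step 4: the optimal value.} Apply Lemma \ref{lem:select} to the barriers $a_i:=D^{1/4}q_i^{-1/2}$, with $h:=a_1$. Keep $n$ fixed and let $\mu_1\downarrow0$. Then $h\to\infty$, $W_{\mu_i}(x)\to W_0(x)$, and
\[
\Phi_{\mu_i}(q_i+\delta^2/4)-\Phi_{\mu_i}(q_i)\to\Phi_0(\delta^2/4)>0.
\]
Hence $\rho_i\to0$. Since $D\to\infty$ as $n\to\infty$, Lemma \ref{lem:value}(b) shows that $V\ge(1-o(1))\,nDW_0(x)$ if $\mu_1=\mu_1(n)$ is small enough. Together with Step 3, this gives
\[
\liminf_{n\to\infty}\frac{\log\ell}{\ell}\,\Gamma_n^{\rm cont}\ge\frac{1-2\eta}{1+\eta}\cdot\frac{4\sigma^2}{s^2}.
\]
Let $\eta\downarrow0$.\hfill$\square$

\subsubsection*{Proof of Theorem \ref{thm:cont}: the upper bound.}
Now put
\[
N:=\frac{2\sigma^2\ell}{(1-2\eta)^4},\qquad D^*:=\frac{(1+\eta)N}{\log\ell}.
\]
Take any basket with continuous dependence, with parameters $(\mu_i,q_i)$, and let $D_i:=\mu_i^2/q_i$. We will compare each $v_i$ with the return of one of four blind strategies.

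Choose $b>x$ with $b/W_0(b)\ge(1-\eta)s^2/2$. By \eqref{compare}, there is $\eps_0\in(0,1)$ such that, for all $\mu,q\in(0,\eps_0]$,
\begin{equation}\label{eps0}
W_0^{(q)}(x)\le(1+\eta)W_0(x),\qquad
b\,\frac{W_\mu^{(q)}(x)}{W_\mu^{(q)}(b)}\ge(1-2\eta)\,\tfrac12s^2W_0(x).
\end{equation}
Neither $b$ nor $\eps_0$ depends on $n$ or on the basket.

\medskip\noindent\emph{Case 1: $\mu_i\ge\eps_0$.} Let $L^{\rm tax}$ be the strategy of Lemma \ref{lem:tax} with $p_0=\Q_{\eps_0}[\tau=\infty]$. Then $v_i\le J_i(K^x)+CJ_i(L^{\rm tax})$.

\medskip\noindent\emph{Case 2: $\mu_i\le0$, or $0<\mu_i<\eps_0<q_i$.} We have $v_i\le v(0,q_i\wedge1)$ or $v_i\le v(\eps_0,\eps_0)$, respectively. By Lemma \ref{lem:value}(a), $v_i$ is bounded by a constant. So $v_i\le CJ_i(K^x)$.

\medskip\noindent\emph{Case 3: $0<\mu_i<\eps_0$, $q_i\le\eps_0$ and $D_i<D^*$.} By Lemma \ref{lem:value}(a), \eqref{exit} and \eqref{eps0},
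\[
v_i\le\frac{1+\eta}{1-2\eta}\Big(\frac{2D^*}{s^2}+3\Big)J_i(K^b).
\]

\medskip\noindent\emph{Case 4: $0<\mu_i<\eps_0$, $q_i\le\eps_0$ and $D_i\ge D^*$.} For each index $j$ of this case, put
\[
u_j:=\mu_j^{-2},\qquad t_j:=(N+1)u_j,\qquad A_j:=\big\{\beta_{t_j}-\beta_{u_j}\ge(1-\eta)\mu_jNu_j\big\}.
\]
The strategy $L^{\rm test}$ waits for the first time $t_j$ at which $A_j$ occurs. From then on it pays at the constant rate $\eta\mu_j/2$ until ruin. Larger drifts are tested first, and equal drifts give identical tests. This strategy is blind. The Gaussian tail bound gives
\begin{equation}\label{errors}
\Q_{\mu_i}[A_j]\le n^{-1/(1-2\eta)^2}\quad\text{if }\mu_j\ge\mu_i/\eta,\qquad\quad\Q_{\mu_i}[A_i^c]\le n^{-\eta^2}.
\end{equation}
We need these errors to remain small on the rare event of survival. We claim that, for $0<\mu\le\mu_j$ and $A\in\{A_j,A_j^c\}$,
\begin{equation}\label{conditional}
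\Q_\mu[A\cap\{\tau=\infty\}]\le C\mu N\,\Q_\mu[A]^{1-2\eta}.
\end{equation}
By \eqref{surv} and the Markov property, the left-hand side equals $\mu\,\E_\mu[W_\mu(R_{t_j});A,\tau>t_j]$. The function $W_\mu$ is concave on $[0,\infty)$, and $0\le W_\mu(y)\le2y/\sigma^2$ there. So it is Lipschitz with constant $2/\sigma^2$. The increments after $u_j$ are independent of the past, and $\E_\mu[W_\mu(R_{u_j});\tau>u_j]=W_\mu(x)$. Hence the left-hand side of \eqref{conditional} is at most
\[
\mu W_\mu(x)\,\Q_\mu[A]+\frac{2\mu}{\sigma^2}\,\Q_\mu[\tau>u_j]\;\E_\mu\big[|R_{t_j}-R_{u_j}|;A\big].
\]
By Lemma \ref{lem:moment}(a), $\Q_\mu[\tau>u_j]\le C\mu_j$. The increment of $M$ is independent of $A$, and its mean absolute value is at most $s\sqrt N/\mu_j$. The increment of $\beta$ is Gaussian, and its norm in $L^{1/(2\eta)}$ is at most $CN/\mu_j$. H\"older's inequality now gives \eqref{conditional}.

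Let $S_i:=\{R_t\ge\mu_it/2\text{ for all }t\}\subset\{\tau=\infty\}$. By \eqref{surv} and \eqref{compare},
\[
\Q_{\mu_i}[S_i]=\tfrac12\mu_iW_{\mu_i/2}(x)\ge c\mu_i.
\]
Remove from $S_i$ the event $A_i^c$ and all $A_j$ with $\mu_j\ge\mu_i/\eta$. By \eqref{errors} and \eqref{conditional}, the removed part has probability at most
\[
C\mu_iN\big(n^{1-1/(1-2\eta)}+n^{-\eta^2(1-2\eta)}\big)=\mu_i\cdot o(1).
\]
For large $n$, the remainder therefore has probability at least $c\mu_i$. On the remainder, payments start by time $t_i$, and the first successful test has $\mu_i\le\mu_j<\mu_i/\eta$. So the payment rate lies between $\eta\mu_i/2$ and $\mu_i/2$, and ruin never occurs. It follows that
\[
J_i(L^{\rm test})\ge c\,\frac{\mu_i^2}{q_i}\,e^{-q_it_i}=cD_i\,e^{-(N+1)/D_i}\ge cD_i\,\ell^{-1/(1+\eta)}.
\]
By Lemma \ref{lem:value}(a), $v_i\le CD_i\le C\ell^{1/(1+\eta)}J_i(L^{\rm test})$.

\medskip
We multiply the bounds of the four cases by $w_i$ and sum over $i$. For all large $n$, uniformly in the basket,
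\[
V\le\sum_{i=1}^nw_iv_i\le\Big(C+C\ell^{1/(1+\eta)}+\frac{1+\eta}{1-2\eta}\cdot\frac{2D^*}{s^2}\Big)\Vbl.
\]
Consequently,
\[
\limsup_{n\to\infty}\frac{\log\ell}{\ell}\,\Gamma_n^{\rm cont}\le\frac{(1+\eta)^2}{(1-2\eta)^5}\cdot\frac{4\sigma^2}{s^2}.
\]
Letting $\eta\downarrow0$ completes the proof.\hfill$\square$

\section*{Conclusions}
Under complete monotonicity, an exponential L\'evy exchange rate can be ignored when there is one currency, but in general not when there are two. We found the exact worst-case loss for barriers and for common jumps. For correlated Brownian parts and finite variance we found its exact asymptotics.

These are worst-case statements. The extremal baskets have small discount rates and widely separated time scales, and we make no claim about the loss for calibrated currency models. It remains open how the answers change when the discount rates are bounded away from zero or a penalty at ruin is added. The best dependence on $p$ in Theorem \ref{thm:ind} is also unknown.

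\begin{thebibliography}{99}
\bibitem{ARZ} Albrecher, H., Renaud, J.-F. and Zhou, X. (2008). A L\'evy insurance risk process with tax. \emph{J. Appl. Probab.} 45, 363--375.
\bibitem{APP} Avram, F., Palmowski, Z. and Pistorius, M.R. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17, 156--180.
\bibitem{BDFG} Bandini, E., De Angelis, T., Ferrari, G. and Gozzi, F. (2022). Optimal dividend payout under stochastic discounting. \emph{Math. Finance} 32, 627--677.
\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem{CGLL} Cao, Y., Guan, G., Liang, Z. and Luo, X. (2026). Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates. arXiv:2606.25461.
\bibitem{ChGLL} Chen, X., Guan, G., Liang, Z. and Luo, X. (2026). Equilibrium singular dividend control with regime switching and bankruptcy under non-exponential discounting. arXiv:2610.19655.
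\bibitem{DeA} De Angelis, T. (2020). Optimal dividends with partial information and stopping of a degenerate reflecting diffusion. \emph{Finance Stoch.} 24, 71--123.
\bibitem{finetti} de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Internat. Congress of Actuaries} 2, 433--443.
\bibitem{EK} Eisenberg, J. and Kr\"uhner, P. (2016). A note on the optimal dividends paid in a foreign currency. arXiv:1603.07615.
\bibitem{EP} Eisenberg, J. and Palmowski, Z. (2020). Optimal dividends paid in a foreign currency for a L\'evy insurance risk model. arXiv:2001.03733.
\bibitem{EFKT} El-Yaniv, R., Fiat, A., Karp, R.M. and Turpin, G. (2001). Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30, 101--139.
\bibitem{Kbook} Kyprianou, A.E. (2006). \emph{Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer.
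\bibitem{KZ} Kyprianou, A.E. and Zhou, X. (2009). General tax structures and the L\'evy insurance risk model. arXiv:0902.4340.
\bibitem{Loeffen1} Loeffen, R.L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18, 1669--1680.
\bibitem{Loeffen2} Loeffen, R.L. (2009). An optimal dividends problem with a terminal value for spectrally negative L\'evy processes with a completely monotone jump density. \emph{J. Appl. Probab.} 46, 85--98.
\bibitem{Sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{ZWW} Zhao, Q., Wei, J. and Wang, R. (2013). On the dividend strategies with non-exponential discounting. arXiv:1304.7878.
\end{thebibliography}

\end{document}
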